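# A Short Proof of the Stability of Stochastic Gradient Descent for Pairwise Learning with Non-Smooth Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) for pairwise learning couples each new example with all earlier ones, so a replaced example affects every step after it is first drawn. Yang, Lei, Lyu and Ying (2021a) showed that this algorithm is nevertheless stable for convex, Lipschitz and possibly non-smooth losses. We give a short proof of their theorem, including its constants. With high probability, the number of draws of the replaced example stays below a straight line forever. On that event, the triangle inequality and a one-line induction suffice, and no decoupling of dependent variables is needed. The resulting bound holds at all iterations simultaneously and has no logarithmic factor on the term $\eta T/n$.

## 1 Introduction

Let $S=\{\mathbf z_1,\dots,\mathbf z_n\}$ be a dataset and let $\mathcal W\subseteq\mathbb R^d$ be a closed convex set of parameters. In *pairwise learning*, which includes AUC maximization and metric learning, the loss $\ell(\mathbf w,\mathbf z,\mathbf z')$ involves two examples. A standard form of SGD draws one example per step and pairs it with every example drawn before. Its stability, that is, the distance between its outputs on two datasets differing in one example, is the basis of both generalization and privacy guarantees.

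For non-smooth losses, this distance is bounded by Theorem 1 of Yang et al. (2021a), on which their risk and privacy results rest. Their proof first applies Jensen's inequality and Young's inequality with a free parameter to the squared distance. It then unrolls a recursion with random multiplicative coefficients, whose product is controlled by a sum of dependent variables. Finally it decouples that sum, applies a Chernoff bound and tunes the parameter.

This paper makes two contributions.

- We prove the theorem using neither the multiplicative recursion nor the decoupling. Separating the affected pairs *before* squaring makes the recursion additive. Bounding the count of the replaced example *at all times at once* makes the rest of the argument deterministic. The only probabilistic lemma is proved below in three lines.
- The same proof gives more. One event covers all iterations, and the stability after $T$ steps of size $\eta$ improves from $\eta\sqrt T+\eta T\ln(T)/n$ to $\eta\sqrt T+\eta T/n$ at fixed confidence.

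**Other Related Work.** Shen et al. (2020) studied pairwise SGD with smooth losses. Lei et al. (2021) and Yang et al. (2021b) treated non-smooth losses for different algorithms, which use one pair per step.

The argument closest to ours is Lemma 3.1 of Bassily et al. (2020). It bounds the distance between two subgradient trajectories by a square-root term plus a sum of perturbations, and our induction hypothesis has the same form. Their proof sums a quadratic recursion, distinguishes cases according to the running maximum, and completes a square. Inserting their lemma into the proof of Yang et al. (2021a) is the shortest route we know from earlier work. That route still needs the decoupling. It also doubles the perturbation sum, so it does not give the stated constants.

Our individual tools are known. The one-step estimate for a common non-smooth loss comes from Bassily et al. (2020) and Lei and Ying (2020), and Bravo et al. (2025) use it as a modulus of continuity. Separating the replaced example by the triangle inequality is standard for smooth losses (Hardt et al., 2016; Bassily et al., 2019). Lemma 1 is Lundberg's inequality from ruin theory, with its classical inductive proof. It is a case of the maximal inequality of Ville (1939); see also Howard et al. (2020). Dahl et al. (2026) apply Ville's inequality to gradient noise in order to compare independent runs of the subgradient method.

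## 2 Main Results

We work in the setting of Yang et al. (2021a). The loss is convex and $G$-Lipschitz in $\mathbf w$. As in their paper, this is used through the facts that the subgradients $\partial\ell$ have norm at most $G$ and are monotone:
$$\langle \partial\ell(\mathbf w,\mathbf z,\mathbf z')-\partial\ell(\mathbf w',\mathbf z,\mathbf z'),\ \mathbf w-\mathbf w'\rangle\ge 0 .$$
The Euclidean projection $\Pi_{\mathcal W}$ is non-expansive, and $\mathcal W$ may be unbounded.

**Algorithm 1 (SGD for Pairwise Learning).** Draw $i_1,i_2,\dots$ independently and uniformly from $[n]=\{1,\dots,n\}$. Starting from $\mathbf w_1=0$, set
$$\mathbf w_{t+1}=\Pi_{\mathcal W}\Big(\mathbf w_t-\frac{\eta}{t}\sum_{k=1}^t\partial\ell(\mathbf w_t,\mathbf z_{i_{t+1}},\mathbf z_{i_k})\Big).$$
The output after $T$ steps is $\bar{\mathbf w}_T=\frac1T\sum_{t=1}^T\mathbf w_t$.

### 2.1 Stability Analysis

Datasets $S$ and $S'$ are *neighbors* if they differ in at most one position. Primes mark the run on $S'$ with the same indices $i_k$. The output is $\epsilon_{\rm stab}$-*uniformly argument stable* (UAS) with probability $1-\gamma$ if
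$$\mathbb P\big[\|\bar{\mathbf w}_T-\bar{\mathbf w}'_T\|_2>\epsilon_{\rm stab}\big]\le\gamma$$
for each pair of neighbors.

Theorem 1 of Yang et al. (2021a) states that, with probability at least $1-\gamma$,
$$\|\mathbf w_{t+1}-\mathbf w'_{t+1}\|_2^2\le 4e\eta^2G^2\Big[t+\ln^2(et)\Big(\frac tn+\ln\frac1\gamma+\sqrt{\frac{t\ln(1/\gamma)}{n}}\Big)^2\Big],\tag{1}$$
and that $\epsilon_{\rm stab}=\tilde{\mathcal O}(\eta\sqrt T+\eta T\ln(T)/n)$ for $T\ge n$. The position of the replaced example is fixed before the indices are drawn, as it is in their definition of UAS and in their proof. We prove the following stronger statement.

**Theorem 1.** *Fix $j\in[n]$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, for all $t\ge1$ and all $S,S'$ that agree outside position $j$, we have*
$$\|\mathbf w_{t+1}-\mathbf w'_{t+1}\|_2\le \Delta_t(\gamma):=2\eta G\Big(\sqrt t+\frac{25\,t}{8n}+\frac54\ln(et)\ln\frac1\gamma\Big)\tag{2}$$
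*and*
$$\|\mathbf w_{t+1}-\mathbf w'_{t+1}\|_2^2\le 4e\eta^2G^2\Big[t+\ln^2(et)\Big(\frac tn+\ln\frac1\gamma\Big)^2\Big].\tag{3}$$
*In particular, (1) holds, and for every $T\ge1$ the output of Algorithm 1 is $\Delta_T(\gamma)$-UAS with probability $1-\gamma$.*

Section 3.1 contains the proof. Since $\ln(eT)\le2\sqrt T$, we have
$$\Delta_T(\gamma)=\mathcal O\Big(\eta G\sqrt T\,\ln\frac e\gamma+\frac{\eta GT}{n}\Big),$$
which implies the rate of Yang et al. At fixed confidence and for $T\ge n$, this is the order that Bassily et al. (2020) showed to be sharp for pointwise SGD.

**Remark 1.** To cover all positions $j$ by a single event, replace $\gamma$ by $\gamma/n$. For $t\ge n$ this changes only the constant in front of $\sqrt t$ in (2), because $\ln(et)\ln n=\mathcal O(\sqrt t)$.

### 2.2 Differentially Private Pairwise Learning

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-*differentially private* (DP) if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and all measurable sets $O$. Yang et al. (2021a) obtain privacy by releasing $\mathbf w_{\rm priv}=\Pi_{\mathcal W}(\bar{\mathbf w}_T+\xi)$, with independent noise $\xi\sim\mathcal N(0,\sigma^2\mathbf I_d)$. Their argument, combined with (2), gives the following.

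**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$. If $\sigma>\sqrt{2\ln(2.5/\delta)}\,\Delta_T(\delta/2)/\epsilon$, then $\mathbf w_{\rm priv}$ is $(\epsilon,\delta)$-DP.*

Section 3.2 contains the proof. The noise level in their Theorem 4 involves the product of $T/n$ and $\ln(eT)\ln(2/\delta)$, whereas this one involves their sum.

## 3 Main Proofs for Theorems 1 and 2

### 3.1 Proof of Theorem 1

**Lemma 1** (Lundberg's inequality). *Let $X_1,X_2,\dots$ be i.i.d. with $\mathbb E e^{X_1}\le1$. For every real $x$, the probability that $X_1+\dots+X_t>x$ for some $t\ge0$ is at most $e^{-x}$.*

*Proof.* Let $p_m(x)$ be this probability with $t$ restricted to $0\le t\le m$. The bound $p_m(x)\le e^{-x}$ is trivial if $x<0$ or $m=0$. Otherwise, conditioning on $X_1$ and induction on $m$ give $p_m(x)=\mathbb E\,p_{m-1}(x-X_1)\le\mathbb Ee^{X_1-x}\le e^{-x}$. Let $m\to\infty$. □

*Proof of Theorem 1.* Put $c=5/4$, $L=\ln(1/\gamma)$, and
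$$K_t=\#\{k\le t: i_k=j\},\qquad r_t=\frac{\|\mathbf w_{t+1}-\mathbf w'_{t+1}\|_2}{2\eta G}.$$

*The count.* Since $e^{1/c}\le1+c$, the variables $X_k=\frac1c\mathbb I_{[i_k=j]}-\frac cn$ satisfy $\mathbb Ee^{X_k}\le(1+c/n)e^{-c/n}\le1$. By Lemma 1 with $x=L$, with probability at least $1-\gamma$,
$$K_t\le c\,(L+ct/n)\qquad\text{for all }t\ge1.\tag{4}$$
From now on, fix a sequence of indices satisfying (4).

*The distance.* Step $t$ averages over the $t$ pairs $(i_{t+1},i_k)$. Write the difference between the averaged subgradients of the two runs as $\mathbf u+\mathbf v$, where $\mathbf u$ collects the pairs that avoid $j$ and $\mathbf v$ collects the others. Each pair contributes a vector of norm at most $2G/t$. Hence $r_t\le r_{t-1}+1$, and since $r_0=0$, we get $r_t\le t$.

The pairs in $\mathbf u$ use the same data in both runs, so $\langle\mathbf u,\mathbf w_t-\mathbf w'_t\rangle\ge0$ by monotonicity. Also $\|\mathbf u\|_2\le2G$. The fraction of pairs in $\mathbf v$ is $1$ if $i_{t+1}=j$ and $K_t/t$ otherwise. As the projection is non-expansive,
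$$r_t\le\frac{\|\mathbf w_t-\mathbf w'_t-\eta\mathbf u\|_2+\eta\|\mathbf v\|_2}{2\eta G}\le\sqrt{r_{t-1}^2+1}+(K_{t+1}-K_t)+\frac{K_t}{t}.$$
For $a\ge0$ we have $(\sqrt{t-1}+a)^2+1\le(\sqrt t+a)^2$. Induction from $r_1\le1$ therefore gives, for $t\ge2$,
$$\begin{aligned}
r_t&\le\sqrt t+\sum_{s=2}^t\Big(K_{s+1}-K_s+\frac{K_s}s\Big)\\
&\le\sqrt t+K_{t+1}+\sum_{s=3}^t\frac{K_s}{s}
\ \le\ \sqrt t+c\Big(L\ln(et)+\frac{c(2t-1)}n\Big).
\end{aligned}\tag{5}$$
The second inequality telescopes the sum and drops $-K_2/2$. The third uses (4) and $\sum_{s=3}^t1/s\le\ln t$. Together with $r_1\le1$, this proves (2). Since $\Delta_t(\gamma)$ increases with $t$, the triangle inequality gives $\|\bar{\mathbf w}_T-\bar{\mathbf w}'_T\|_2\le\Delta_T(\gamma)$.

*The constants in (3).* If $t\le2$, then $r_t^2\le t^2\le et$. If $t\ge3$, then $c(2t-1)\le3t-e\le t\ln(et)$, the latter because $\ln(e/t)\le e/t-1$. So (5) and the Cauchy–Schwarz inequality give
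$$r_t^2\le\Big(\sqrt t+c\ln(et)\big(L+\tfrac tn\big)\Big)^2\le(1+c^2)\Big[t+\ln^2(et)\big(L+\tfrac tn\big)^2\Big].$$
Finally, $1+c^2=41/16<e$. □

**Remark 2.** Two steps in the published proof of (1) need adjustment. The inequality $1+ax\le(1+a)^x$ used there fails for $0<x<1$, although $1+ax\le e^{ax}$ can replace it. Also, inverting the quoted Chernoff bound gives the deviation $L+\sqrt{2\mu L}$ from the mean $\mu$, whereas the proof uses $L+\sqrt{\mu L}$. Theorem 1 shows that (1) is nonetheless correct with its printed constants.

### 3.2 Proof of Theorem 2

We use the standard guarantee for Gaussian noise (Dwork and Roth, 2014, Theorem A.1).

**Lemma 2** (Gaussian mechanism). *Let $\epsilon,\delta'\in(0,1)$ and $\|\mathbf a-\mathbf a'\|_2\le\Delta$. If $\xi\sim\mathcal N(0,\sigma^2\mathbf I_d)$ with $\sigma>\sqrt{2\ln(1.25/\delta')}\,\Delta/\epsilon$, then $\mathbb P[\mathbf a+\xi\in O]\le e^\epsilon\,\mathbb P[\mathbf a'+\xi\in O]+\delta'$ for all measurable $O$.*

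*Proof of Theorem 2.* Fix neighbors $S,S'$ and a measurable set $O$. By Theorem 1, the index sequences $I=(i_1,\dots,i_{T+1})$ for which $\|\bar{\mathbf w}_T-\bar{\mathbf w}'_T\|_2>\Delta_T(\delta/2)$ have total probability at most $\delta/2$. For every other $I$, Lemma 2 applied to $\Pi_{\mathcal W}^{-1}(O)$ gives
$$\mathbb P[\mathbf w_{\rm priv}\in O\mid I]\le e^\epsilon\,\mathbb P[\mathbf w'_{\rm priv}\in O\mid I]+\delta/2 .$$
Average over $I$. The exceptional sequences contribute at most a further $\delta/2$. □

## 4 Applications

Write $\mathbf z=(\mathbf x,y)$ and suppose $\|\mathbf x\|_2\le\kappa$.

**AUC Maximization.** The loss $(1-\mathbf w^\top(\mathbf x-\mathbf x'))_+\,\mathbb I_{[y=1\wedge y'=-1]}$ satisfies our assumptions with $G=2\kappa$.

**Similarity Metric Learning.** Let $\tau=1$ if $y=y'$ and $\tau=-1$ otherwise. The loss $(1+\tau(\mathbf x-\mathbf x')^\top\mathbf w(\mathbf x-\mathbf x'))_+$ satisfies our assumptions in the Frobenius norm with $G=4\kappa^2$.

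For both problems, take $T=n^2$ and $\eta=n^{-3/2}$, following Yang et al. (2021a). Setting $\ln(1/\gamma)=n/\ln(en^2)$ in Theorem 1 shows that the output is $(11G/\sqrt n)$-UAS with probability $1-\exp(-n/\ln(en^2))$. Bound (1) gives the order $G\ln(n)/\sqrt n$ even at constant confidence.

## 5 Conclusions

The stability theorem of Yang et al. (2021a) follows from a linear bound on one counting process and an additive recursion. This proof keeps the original constants, covers all iterations at once, and removes the logarithm from the term $\eta T/n$. The sampling rule enters only through (4), so the same bounds hold for any data-independent rule that satisfies (4) with probability $1-\gamma$.
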